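\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{applemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eos}{\mathtt{eos}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rh}{\hat R^{\mathrm{hold}}}
\newcommand{\Read}{\mathrm{Read}}

\title{The Reliability of the Holdout Method\\ on a Single Stream of Text}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The log perplexity of a language model on a long text is read as an estimate of its cross-entropy rate. The classical justification, the Shannon--McMillan--Breiman theorem, does not cover a model that attends to its entire context. We show that some common designs supply the missing justification and others do not. {\em Negative results}: a lower bound on next-token probabilities, which suffices for i.i.d.\ texts, no longer helps. Hard expert routing, length-scaled attention, and undamped recurrence each give a model for which no estimator is consistent on all ergodic sources. {\em Positive results}: for any stack of rotary softmax attention, local attention, and damped state-space layers such as Mamba's, the holdout estimate converges almost surely on every stationary ergodic source, uniformly over bounded weights. Moreover, it changes by more than $\epsilon$ only $\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$ times in expectation, uniformly over all stationary sources. Up to the logarithms, no consistent estimator does better. {\em Lesson}: an architecture can take the place of independence in the statistics of evaluation.
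\end{abstract}

% =====================================================================
\section{Introduction}\label{sec-intro}

Held-out log loss is treated as an estimate of a language model's cross-entropy risk. Lin (2026) showed that this reading has to be earned. Even when the held-out texts are i.i.d., no estimator of the risk is consistent for all models. The holdout method becomes consistent when the model has a \emph{floor}, a positive lower bound on its next-token probabilities, and Transformers have one. Lin calls this a \emph{statistical dividend} of the architecture. He asks whether any design pays a uniform dividend, whether state-space models pay one at all, and whether holdout scores can be trusted for model selection.

In that result, independence does most of the work. The averaging happens across texts, and the architecture only has to keep a mean finite. But a long-context model may be scored on one book, one code repository, or one stream of documents with no reset between them. Its loss at each position is then a different function of everything that came before. These losses need not be stationary even if the tokens are i.i.d., so neither the law of large numbers nor Birkhoff's theorem applies to them. The traditional estimand here is the cross-entropy rate (Brown et al., 1992), and the traditional guarantee was made for $n$-gram models. We ask whether it survives for the architectures that replaced them.

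A floor does not save it. There is a small mixture-of-experts Transformer whose holdout estimate on fair coin flips stays random forever, with an arcsine law. For this model every other estimator also fails, at some ergodic source where the risk exists. The same impossibility arises if attention scores are scaled up with the context length, or if a linear recurrence does not decay.

When these three features are absent, the guarantee returns. We define a class of \emph{tame} architectures, which includes dense rotary Transformers, Mamba, and their hybrids, at any depth and with unbounded context. For these the holdout method is strongly consistent on every stationary ergodic source. The convergence is uniform over bounded weights, so selecting a model by its score is consistent too.

Tame architectures also pay a dividend that is uniform over the data. It cannot be a convergence rate, since even token frequencies have no rate on ergodic sources (Krengel, 1978). What can be bounded is how often the estimate \emph{vacillates}, that is, changes by more than $\epsilon$ as more text is read. Our main theorem bounds this number by $\epsilon^{-2}$ times logarithmic factors, with constants independent of the source. The exponent is the same as for a plain average and does not grow with depth or width. The difficulty is that each attention layer averages a quantity that depends on the running averages below it, so the data choose what is averaged. We handle this with an ergodic inequality that allows the choice to be made adversarially.

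The contributions, in order of appearance, are:
\begin{itemize}\setlength{\itemsep}{0pt}
\item two impossibility results: only the uniform model admits uniform consistency in Lin's setting, and a floor does not secure even pointwise consistency on a stream (Section~\ref{sec-hard});
\item a Shannon--McMillan--Breiman theorem for tame architectures, with a variance bound under weak dependence and a way out for expert routing (Section~\ref{sec-models});
\item a distribution-free bound on vacillation, and a nearly matching lower bound for all consistent estimators (Section~\ref{sec-standard}).
\end{itemize}
Sections~\ref{sec-related} and~\ref{sec-setting} give the background, and Section~\ref{sec-discussion} states the limitations. The main text sketches the arguments; the appendices give them in full.

% =====================================================================
\section{Related Work}\label{sec-related}

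\paragraph{Evaluating language models.}
Lin (2026) and Aiyer et al.\ (2026) study evaluation from i.i.d.\ samples. Lin's floor comes from a compactness argument of Du et al.\ (2023). We follow his program of pairing an impossibility result with the designs that escape it.

\paragraph{Ergodic theorems for log loss.}
The Shannon--McMillan--Breiman theorem concerns a source scored by its own law. Versions with a second law assume that it is Markov (Barron, 1985), satisfies a decoupling inequality (Cristadoro et al., 2022), or has a predictor that forgets its past (Douc and Moulines, 2012). Some assumption is needed (Shields, 1993). For networks without global attention, our convergence proof is essentially the familiar argument by forgetting. Global attention does not forget in this sense: the first half of the context keeps a share of the weight that is bounded away from zero.

\paragraph{Long-context limits of attention.}
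Two papers are closest to ours. Xu and Fang (2026) prove an ergodic law for one attention head. They extend it to several layers by assuming that the hidden process at every layer is stationary, strongly mixing, and elliptically distributed. We assume nothing about hidden processes. Blumer et al.\ (2026) study a Transformer fed its own output, and prove convergence at high sampling temperature. They describe the network by slowly changing cache distributions, each depending on those below it, together with a rotary phase. Lemma~\ref{lem-cascade} is a quantitative form of that description which also admits recurrent layers. We apply it to arbitrary external sources. That one token has little influence on soft attention goes back to Hahn (2020). Chiang and Cholak (2022) counter this with normalization and with length-scaled attention, and two of our counterexamples use these devices.

\paragraph{Vacillation.}
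Counting changes of mind is a standard of success in formal learning theory (Putnam, 1965; Kelly, 1996). For ergodic averages of one fixed function, uniform bounds of this kind are due to Bishop (1966), Bourgain (1989), Jones et al.\ (1998), and Kalikow and Weiss (1999). Hochman (2009) proves one for the classical Shannon--McMillan--Breiman theorem. We start from the inequality of Jones et al.\ and extend it to nested averages by chaining (Dudley, 1967). Fooling an estimator with a source that changes very slowly is a standard device; see Ornstein and Weiss (1990).

% =====================================================================
\section{Setting}\label{sec-setting}

Let $\Vcal$ be a finite vocabulary containing $\eos$ and at least two other tokens, $\ta$ and $\tb$. A \emph{model} $q$ gives a next-token distribution $q(\cdot\mid s)$ for every finite string $s$. The token $\eos$ separates documents but does not end the stream. A \emph{source} is a law $p$ on $\Vcal^{\mathbb Z}$ that is invariant under the shift $(\sigma x)_i=x_{i+1}$. ``Ergodic'' and ``mixing'' have their meanings from ergodic theory. Sources carry the weak topology, that of convergence of all finite marginals.

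\paragraph{Risk and estimators.}
The holdout estimate, the risk at length $n$, and the \emph{risk} are
\begin{gather*}
\Rh_n(x;q):=-\frac1n\sum_{t=1}^n\log q(x_t\mid x_1\cdots x_{t-1}),\\
R_n(p,q):=\E_p\,\Rh_n(X;q),\qquad R(p,q):=\lim_{n\to\infty}R_n(p,q),
\end{gather*}
the last whenever the limit exists. An \emph{estimator} is a sequence of real functions $\hat R_n$ of $x_1,\ldots,x_n$, which may depend on $q$ in any way. It is \emph{consistent at} $p$ if $\hat R_n\to R(p,q)$ in probability.

\paragraph{Architectures.}
A layer turns a sequence of vectors $h_1,h_2,\ldots$ into another, $h'_1,h'_2,\ldots$. Dimensions are finite and may differ between layers. We treat the weight vector $w$ as part of the input. Each layer can copy it forward and read its own weights from it.

\begin{definition}\label{def-tame}
$(i)$ A \textbf{fading layer} computes $h'_t=\Phi(h_t,h_{t-1},\ldots,h_1)$. Here $\Phi$ is continuous at each length, and for every bounded set there are $C<\infty$ and $\gamma\in(0,1)$ such that
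\begin{equation}\label{eq-fading}
|\Phi(u_0,\ldots,u_m)-\Phi(u'_0,\ldots,u'_{m'})|\le C\sum_{j=0}^m\gamma^j|u_j-u'_j|+C\gamma^m
\end{equation}
whenever $m\le m'$ and all arguments lie in that set.\par
$(ii)$ A \textbf{global head} computes
\[
h'_t=\left(h_t,\ \frac{\sum_{s\le t}\exp\langle U^tQ(h_t),U^sK(h_s)\rangle\,V(h_s)}{\sum_{s\le t}\exp\langle U^tQ(h_t),U^sK(h_s)\rangle}\right),
\]
where $Q,K,V$ are locally Lipschitz and $U$ is a fixed orthogonal matrix.\par
$(iii)$ A \textbf{tame architecture} is a finite stack of fading layers and global heads, in any order. Its input at position $t$ consists of $w$ and the one-hot vector of $x_{t-1}$, with $\eos$ used at $t=1$. The softmax of its output is $q_w(\cdot\mid x_1\cdots x_{t-1})$. We call each $q_w$ a \textbf{tame model}.
\end{definition}

A global head is full causal attention with rotary positions (Su et al., 2024), or with no positions if $U=I$. Several heads are obtained by stacking. Fading layers include feedforward blocks, residual sums, normalization with a positive stabilizer, causal convolutions, sliding-window attention with relative positions, and ALiBi (Press et al., 2022). They also include the recurrences of Mamba (Gu and Dao, 2023) and Gated DeltaNet (Yang et al., 2025). Appendix~\ref{app-examples} checks these claims. The weights need not be small, and the network as a whole need not be a contraction.

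% =====================================================================
\section{Hardness}\label{sec-hard}

We first settle the question of uniform consistency where Lin posed it. There a text $x$ is a finite string ending at its first $\eos$, and $p$ and $q$ are distributions on texts. The sample consists of i.i.d.\ texts, and the risk is $\E_p[-\log q(X)]/\E_p|X|$.

\begin{proposition}\label{prop-uniform}
In the i.i.d.\ setting, let $L>1$ and let $q$ have full support. Some estimator of the risk is uniformly consistent over $\{p:\E_p|X|<L\}$ iff $q$ is the uniform model $q(x)=|\Vcal|^{-|x|}$.
\end{proposition}

So no useful design earns that dividend, and a uniform guarantee must take another form. On a stream, even pointwise consistency is in danger.

Put $\xi_s=1$ if $x_s=\ta$, $\xi_s=-1$ if $x_s=\tb$, and $\xi_s=0$ otherwise, with $\xi_0:=0$ for the start symbol. Let $S_t:=\xi_0+\cdots+\xi_{t-1}$. A global head with zero scores computes $u_t:=S_t/t$. Each of the following designs produces a number $y_t\in[-1,1]$.
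\begin{itemize}\setlength{\itemsep}{0pt}
\item \emph{Hard routing} (Shazeer et al., 2017). A router with scores $\pm u_t$ chooses between two constant experts, so that $y_t=\operatorname{sign}u_t$. A tie gives $-1$ if $\xi_{t-1}=-1$, and $1$ otherwise.
\item \emph{Length-scaled attention.} For any schedule $\beta_t\to\infty$, such as $\log t$, a second head computes
$y_t=\sum_{s=0}^{t-1}\xi_se^{\beta_tu_t\xi_s}\big/\sum_{s=0}^{t-1}e^{\beta_tu_t\xi_s}$.
\item \emph{Undamped recurrence.} A linear recurrence computes $S_t$, and normalization gives $y_t=S_t/\sqrt{1+S_t^2}$.
\end{itemize}
In each case a smooth output layer gives $\ta$ and $\tb$ probability $e^{-2-y_t}$ apiece, and divides the rest equally among the other tokens. All three models have a floor, and each departs from Definition~\ref{def-tame} in just one layer. The first two are among the Transformers that Lin's positive result covers.

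\begin{theorem}[A Floor Is Not Enough]\label{thm-hard}
Let $q$ be one of these three models, and let $p^\circ$ be the fair coin on $\{\ta,\tb\}$.\\
$(a)$ For every estimator, every neighborhood of $p^\circ$ contains an ergodic source at which the risk exists and the estimator is inconsistent.\\
$(b)$ For the first and third models, $R(p^\circ,q)=2$, but under $p^\circ$ the holdout estimate converges in law to $1+2Z$, where $Z$ has the arcsine law on $[0,1]$.
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm-hard}.}
A source that treats $\ta$ and $\tb$ symmetrically has risk $2$. An ergodic source with the slightest imbalance has risk $1$ or $3$. A Baire category argument gives a symmetric ergodic source that passes for an imbalanced one at infinitely many sample sizes. Part $(b)$ is the arcsine law for the time a random walk spends positive.

% =====================================================================
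\section{Restricting the Model Class}\label{sec-models}

Each counterexample amplifies a vanishing imbalance into a fixed change in loss. Tame architectures cannot do this.

\begin{theorem}[Way Out by a Tame Architecture]\label{thm-ergodic}
Fix a tame architecture and a compact set $W$ of weights. For every ergodic source $p$, the risk $R(p,q_w)$ exists, is continuous in $w$, and satisfies
\[
\sup_{w\in W}\big|\Rh_n(X;q_w)-R(p,q_w)\big|\to0\qquad\text{almost surely.}
\]
\end{theorem}

In particular, if $\hat w_n$ minimizes the score over $W$, then $R(p,q_{\hat w_n})\to\min_WR(p,q_w)$, and the winning score converges to the same number. This remains true for a choice among finitely many tame architectures. So model selection is consistent, even when one stream is used both to choose and to evaluate. Tame models also have bounded logits, hence a floor, which answers Lin's question about Mamba in the i.i.d.\ setting too.

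The proof rests on a description of the network as a cascade of averages. Number the global heads $1,\ldots,D$ from the bottom, with matrices $U_1,\ldots,U_D$. Let $G$ be the compact abelian group obtained as the closure of the powers of $U:=(U_1,\ldots,U_D)$, and let $\pi$ be its Haar probability measure. Put
\[
\Omega:=\Vcal^{\mathbb Z}\times G,\qquad \tau(x,z):=(\sigma x,Uz).
\]
Then $\tau$ preserves $p\otimes\pi$ for every source $p$. Call a compact metric space \emph{small} if, for some $C$ and all $k\ge1$, it has a $2^{-k}$-net with at most $\exp(Ck^C)$ points. Finite products carry the sum metric, and preserve smallness.

\begin{lemma}[Cascade]\label{lem-cascade}
Fix a tame architecture and a compact $W$. There are small spaces $\Theta_0=W,\Theta_1,\ldots,\Theta_{D+1}$, where $\Theta_1,\ldots,\Theta_D$ are convex subsets of $\ell^1$ and $\Theta_{D+1}$ is an interval, and maps $g^l:\Theta_0\times\cdots\times\Theta_{l-1}\times\Omega\to\Theta_l$ for $1\le l\le D+1$, with the following properties.\\
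$(a)$ For all $w\in W$ and $\omega=(x,z)\in\Omega$ there are sequences $\theta^l_t\in\Theta_l$ with $\theta^0_t=w$, $\theta^{D+1}_t=\Rh_t(x;q_w)$, and
\begin{equation}\label{eq-cascade}
\theta^l_t=\frac1t\sum_{s=1}^t\Big(g^l(\theta^{<l}_s,\tau^s\omega)+e^l_s\Big),\qquad |e^l_s|\le\frac Cs.
\end{equation}
Here $\theta^{<l}:=(\theta^0,\ldots,\theta^{l-1})$, and $C$ does not depend on $w$ or $\omega$.\\
$(b)$ For each $l$ there are $\gamma<1$ and positive numbers $c_i$ with $\sum_ic_i<\infty$ such that the $i$th real coordinate of $g^l$ is continuous, is bounded by $c_i$, is $c_i$-Lipschitz in $\theta^{<l}$, and changes by at most $c_i\gamma^k$ when $x$ is changed outside $[-k,0]$.
\end{lemma}

\paragraph{Proof sketch of Theorem~\ref{thm-ergodic}.}
Attention scores depend only on relative positions, so we may start the rotary phase at a random $z\sim\pi$ without changing any output. Birkhoff's theorem then makes the levels of~\eqref{eq-cascade} converge one after another. The system $p\otimes\pi$ need not be ergodic, because the source may resonate with a rotary frequency. But the limiting loss is invariant and does not depend on $z$, so ergodicity of $p$ makes it constant.

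\paragraph{Error bars under weak dependence.}
Let $\alpha_p(k)$ be the supremum of $|p(A\cap B)-p(A)p(B)|$ over events $A$ determined by $(X_i)_{i\le0}$ and $B$ determined by $(X_i)_{i\ge k}$.

\begin{proposition}\label{prop-variance}
For a tame architecture and a compact $W$ there is $C$ such that, for every source $p$, every $w\in W$, and every $n$,
\[
\E_p\big(\Rh_n(X;q_w)-R_n(p,q_w)\big)^2\le\frac Cn\Big(1+\sum_{k\ge1}\alpha_p(k)\Big).
\]
\end{proposition}

So when the sum is finite, a single text of length $n$ estimates the risk at that length with error $O(n^{-1/2})$.

\paragraph{Expert routing.}
A \emph{routed layer} computes $h'_t=F_S(h_t)$, where $S$ indexes the $k$ largest of finitely many scores $r_i(h_t)+b_i$. The maps $F_S$ and $r_i$ are continuous, the $b_i$ are real biases, and ties are broken by any Borel rule.

\begin{theorem}[Way Out by Generic Biases]\label{thm-routing}
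Insert finitely many routed layers into a tame architecture, and fix all weights except the biases. For every ergodic source and Lebesgue-almost every vector of biases, the risk exists and the holdout estimate converges to it almost surely.
\end{theorem}

The exceptional biases may depend on the source, so this is compatible with Theorem~\ref{thm-hard}. Whatever the source, adding arbitrarily small Gaussian noise to the biases, once and independently of the data, yields with probability one a model for which holdout is consistent.

% =====================================================================
\section{Modifying the Standard}\label{sec-standard}

We now seek a guarantee that is uniform over all sources.

\begin{definition}
The \textbf{number of $\epsilon$-vacillations} $N_\epsilon(u)$ of a real sequence $u$ is the supremum of the $k$ for which there are times $s_1<t_1\le s_2<t_2\le\cdots\le s_k<t_k$ with $|u_{t_i}-u_{s_i}|>\epsilon$ for all $i$.
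\end{definition}

A sequence converges iff all these numbers are finite. A bound on them is therefore a quantitative form of convergence.

\begin{theorem}[A Uniform Dividend]\label{thm-main}
For a tame architecture and a compact $W$ there is $C$ with the following property. For every source $p$ and all $\epsilon,\delta\in(0,1]$, the number
\[
N^*_\epsilon:=\sup_{w\in W}N_\epsilon\big((\Rh_n(X;q_w))_{n\ge1}\big)
\]
satisfies $\E_pN^*_\epsilon\le C\epsilon^{-2}\log^C(3/\epsilon)$, and with probability at least $1-\delta$,
\[
N^*_\epsilon\le C\epsilon^{-2}\big(\log(3/\epsilon)\log(3/\delta)\big)^C.
\]
\end{theorem}

The evaluator can supply the stationarity. Any fixed corpus, read cyclically from a uniformly random starting point, is a source. So the theorem applies to every corpus, with no assumption about how it was written and with constants independent of its length.

\begin{theorem}[Holdout Is Nearly Optimal]\label{thm-lower}
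Let $q$ be a tame model whose risk is not the same on all mixing sources. There is $c>0$ such that, for every $\epsilon\in(0,c)$ and every estimator $\hat R$ that is consistent at all mixing sources, some mixing source has $\E_pN_\epsilon(\hat R)\ge c\,\epsilon^{-2}$.
\end{theorem}

One could try to prove Theorem~\ref{thm-main} by restarting the analysis of a layer whenever the layers below it move. The counts would then multiply, and the exponent would grow with depth. To avoid this we use the \emph{$r$-variation} of a sequence in a metric space,
\[
[u]_r:=\sup_{t_0<\cdots<t_k}\Big(\sum_{i=1}^kd(u_{t_i},u_{t_{i-1}})^r\Big)^{1/r},
\]
which gives $N_\epsilon(u)\le([u]_r/\epsilon)^r$. The next lemma says that a layer raises the exponent by as little as we please.

\begin{lemma}[Steering]\label{lem-steer}
Let $\Theta$ be small, let $\tau$ preserve a probability measure on any space $\Omega$, and let $g:\Theta\times\Omega\to[-1,1]$ be measurable in $\omega$ and $1$-Lipschitz in $\theta$. Let $\eta>0$, $\rho\ge2+\eta$, and $r:=\rho+\eta\le3$. There is a random variable $Z\ge1$ such that, for every $\omega$ and \emph{every} sequence $(\theta_s)$ in $\Theta$,
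\[
\Big[\Big(\frac1t\sum_{s=1}^tg(\theta_s,\tau^s\omega)\Big)_{t\ge1}\Big]_r\le Z(\omega)\,\big(1+[\theta]_\rho\big).
\]
Moreover $\|Z\|_{L^m}\le Cm\,\eta^{-C}$ for all $m\ge1$, where $C$ depends only on $\Theta$.
\end{lemma}

The sequence $\theta$ may be chosen after seeing the whole stream. Hence no independence between layers is needed.

\paragraph{Proof sketch of Theorems~\ref{thm-main} and~\ref{thm-lower}.}
Applying Lemma~\ref{lem-steer} to each level of the cascade bounds $[\Rh]_{2+\eta}$ by a power of $1/\eta$. Taking $\eta\approx1/\log(1/\epsilon)$ gives the upper bound. For the lower bound, nature runs a fair random walk with steps of order $\epsilon$, which lasts about $\epsilon^{-2}$ steps. It stores each step in a switch that flips very rarely, at widely separated rates. As the sample grows, the switches average out one at a time, and a consistent estimator must retrace the walk backwards.

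% =====================================================================
\section{Discussion}\label{sec-discussion}

With i.i.d.\ texts, all models with a floor get the same guarantee. On a single stream they come apart. Softmax attention at a fixed scale and damped recurrence make the holdout method consistent, and it then vacillates about as rarely as a consistent method can. Three other designs keep the floor but can make the risk impossible to estimate.

The results have limits. The counterexamples use specially chosen weights: they show that the design alone gives no guarantee, and do not show that a trained model fails. The constants in the positive results depend on the architecture and on the size of the weights, and can be enormous. We work in exact arithmetic. Definition~\ref{def-tame} does not cover absolute positional encodings or attention masks at document boundaries. A finite context window gives convergence directly by Birkhoff's theorem, though that argument concerns texts much longer than the window. Proposition~\ref{prop-variance} and Theorem~\ref{thm-main} also apply inside the window, with constants that do not depend on its length.

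We do not know whether the logarithms in Theorem~\ref{thm-main} can be removed, or what vacillation bound holds for routing with random biases.

\section*{References}

\begin{description}\setlength{\itemsep}{0.1em}
\item Aiyer, S., Y. Mansour, S. Moran, and H. Shao (2026). ``A theoretical framework for statistical evaluability of generative models.'' arXiv:2604.05324.
\item Bahadur, R. R., and L. J. Savage (1956). ``The nonexistence of certain statistical procedures in nonparametric problems.'' {\em Annals of Mathematical Statistics} 27.
\item Barron, A. R. (1985). ``The strong ergodic theorem for densities: Generalized Shannon--McMillan--Breiman theorem.'' {\em Annals of Probability} 13.
\item Bishop, E. (1966). ``An upcrossing inequality with applications.'' {\em Michigan Mathematical Journal} 13.
\item Blumer, K., D.-C. Juan, J. Kleinberg, R. Kumar, C. Rashtchian, and A. Tomkins (2026). ``Asymptotic behavior of Transformers.'' arXiv:2610.19358.
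\item Bourgain, J. (1989). ``Pointwise ergodic theorems for arithmetic sets.'' {\em Publications Math\'ematiques de l'IH\'ES} 69.
\item Brown, P. F., et al.\ (1992). ``An estimate of an upper bound for the entropy of English.'' {\em Computational Linguistics} 18.
\item Chiang, D., and P. Cholak (2022). ``Overcoming a theoretical limitation of self-attention.'' In {\em Proceedings of ACL}.
\item Cristadoro, G., M. Degli Esposti, V. Jak\v{s}i\'c, and R. Raqu\'epas (2022). ``On a waiting-time result of Kontoyiannis: Mixing or decoupling?'' arXiv:2209.09717.
\item Douc, R., and E. Moulines (2012). ``Asymptotic properties of the maximum likelihood estimation in misspecified hidden Markov models.'' {\em Annals of Statistics} 40.
\item Du, L., et al.\ (2023). ``A measure-theoretic characterization of tight language models.'' In {\em Proceedings of ACL}.
\item Dudley, R. M. (1967). ``The sizes of compact subsets of Hilbert space and continuity of Gaussian processes.'' {\em Journal of Functional Analysis} 1.
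\item Erd\H{o}s, P., and M. Kac (1947). ``On the number of positive sums of independent random variables.'' {\em Bulletin of the AMS} 53.
\item Gu, A., and T. Dao (2023). ``Mamba: Linear-time sequence modeling with selective state spaces.'' arXiv:2312.00752.
\item Hahn, M. (2020). ``Theoretical limitations of self-attention in neural sequence models.'' {\em Transactions of the ACL} 8.
\item Hochman, M. (2009). ``Upcrossing inequalities for stationary sequences and applications.'' {\em Annals of Probability} 37.
\item Hong, G., and W. Liu (2021). ``Quantitative ergodic theorems for actions of groups of polynomial growth.'' arXiv:2104.02635.
\item Ibragimov, I. A. (1962). ``Some limit theorems for stationary processes.'' {\em Theory of Probability and Its Applications} 7.
\item John, F., and L. Nirenberg (1961). ``On functions of bounded mean oscillation.'' {\em Communications on Pure and Applied Mathematics} 14.
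\item Jones, R. L., R. Kaufman, J. M. Rosenblatt, and M. Wierdl (1998). ``Oscillation in ergodic theory.'' {\em Ergodic Theory and Dynamical Systems} 18.
\item Kalikow, S., and B. Weiss (1999). ``Fluctuations of ergodic averages.'' {\em Illinois Journal of Mathematics} 43.
\item Kelly, K. T. (1996). {\em The Logic of Reliable Inquiry}. Oxford University Press.
\item Krengel, U. (1978). ``On the speed of convergence in the ergodic theorem.'' {\em Monatshefte f\"ur Mathematik} 86.
\item Lin, H. (2026). ``The hardness of estimating cross-entropy risk for language models.'' arXiv preprint.
\item Ornstein, D. S., and B. Weiss (1990). ``How sampling reveals a process.'' {\em Annals of Probability} 18.
\item Parthasarathy, K. R. (1961). ``On the category of ergodic measures.'' {\em Illinois Journal of Mathematics} 5.
\item Press, O., N. A. Smith, and M. Lewis (2022). ``Train short, test long: Attention with linear biases enables input length extrapolation.'' In {\em ICLR}.
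\item Putnam, H. (1965). ``Trial and error predicates and the solution to a problem of Mostowski.'' {\em Journal of Symbolic Logic} 30.
\item Shazeer, N., et al.\ (2017). ``Outrageously large neural networks: The sparsely-gated mixture-of-experts layer.'' In {\em ICLR}.
\item Su, J., et al.\ (2024). ``RoFormer: Enhanced transformer with rotary position embedding.'' {\em Neurocomputing} 568.
\item Xu, H., and G. Fang (2026). ``Self-attention as a covariance readout: A unified view of in-context learning and repetition.'' arXiv:2605.10466.
\item Yang, S., J. Kautz, and A. Hatamizadeh (2025). ``Gated delta networks: Improving Mamba2 with delta rule.'' In {\em ICLR}.
\end{description}

\appendix

% =====================================================================
\section{Details of the Setting}\label{app-examples}

Taking $m=0$ in~\eqref{eq-fading} shows that a fading layer has bounded outputs on bounded inputs, uniformly in the length. The inequality also shows that $\Phi(u_0,\ldots,u_m)$ converges as $m\to\infty$ for every bounded sequence. We write $\Phi(u_0,u_1,\ldots)$ for the limit. Then~\eqref{eq-fading} holds with $m'=\infty$, and with $m=m'=\infty$ and no last term.

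We check the examples on a closed ball of inputs.
\begin{itemize}\setlength{\itemsep}{0pt}
\item A locally Lipschitz function of the last $k$ inputs is fading. The term $C\gamma^m$ absorbs the first $k$ positions.
\item Let $y_t=A(h_t)y_{t-1}+B(h_t)$ and $y_0=0$, with $A,B$ locally Lipschitz and $\|A(h)\|<1$ for all $h$. On the ball, $\|A\|\le\gamma<1$, so the state is bounded. Changing the input $j$ steps back changes the state at that time by $O(|u_j-u_j'|)$, and this change is then contracted $j$ times. Inputs more than $m$ steps back contribute $O(\gamma^m)$. This is~\eqref{eq-fading}. In Mamba, $A$ is diagonal with entries $\exp(-\Delta e^{a})$, where $\Delta>0$ is a softplus. In Gated DeltaNet, $A$ is multiplication by $\alpha(I-\beta kk^\top)$, with $0<\alpha<1$, $0\le\beta\le1$, and $|k|\le1$.
\item An ALiBi head with slope $\lambda>0$ is a ratio of two sums $\sum_je^{-\lambda j}f(u_0,u_j)$ with $f$ locally Lipschitz. Both sums satisfy~\eqref{eq-fading}. The denominator is bounded below by its term $j=0$, so the ratio does too.
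\end{itemize}
Finally, concatenating the outputs of fading layers gives a fading layer, so each of these layers may also pass its input along.

% =====================================================================
\section{Proofs for Section~\ref{sec-hard}}

\begin{proof}[Proof of Proposition~\ref{prop-uniform}]
As in Bahadur and Savage (1956), we hide a large contribution in a rare outcome. Let $\lambda(x):=-\log q(x)/|x|$. If $\lambda$ is constant, the risk is that constant and is trivially estimable. Since there are $(|\Vcal|-1)^{\ell-1}$ texts of length $\ell$, the equation $\sum_xq(x)=1$ forces the constant to be $\log|\Vcal|$. So $\lambda$ is constant exactly for the uniform model.

Suppose $\lambda$ is not constant. Choose texts $x^{(k)}$ with lengths $\ell_k\to\infty$ and $\lambda(x^{(k)})\to\lambda^*\in[0,\infty]$. The point mass at the text $(\eos)$, and its mixture with a little mass at a text with another value of $\lambda$, have different risks and expected lengths below $L$. So one of them, $p$, has risk $R\ne\lambda^*$. Let $\bar\ell$ be its expected length, let $c:=(L-\bar\ell)/2$, and for large $k$ put $p_k:=(1-c/\ell_k)p+(c/\ell_k)\delta_{x^{(k)}}$. Its expected length is below $L$, and its risk tends to
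\[
(\bar\ell R+c\lambda^*)/(\bar\ell+c)\ne R.
\]
Thus the risks of $p_k$ and $p$ eventually differ by more than some fixed $2\epsilon>0$. For each $n$, their $n$-sample laws differ in total variation by at most $nc/\ell_k\to0$. So at every $n$, the supremum over the class of the probability of an error above $\epsilon$ is at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-hard}]
We use only streams over $\{\ta,\tb\}$, on which the loss at position $t$ is $2+y_t$. A bar denotes the exchange of $\ta$ and $\tb$. All three models have two properties. First, the exchange negates $y_t$ for $t\ge2$. Second, if $u_t\to u\ne0$, then $y_t\to\operatorname{sign}u$. For length-scaled attention the second property holds because the majority token has a weight that tends to infinity relative to the others.

Let $\mathcal S$ be the compact metrizable set of sources on $\{\ta,\tb\}$ that are invariant under the exchange. By the first property, $R=2$ on $\mathcal S$. For a word $v$, let $p_v$ be the ergodic source that repeats $v$ with a uniformly random offset. By the second property, $R(p_v,q)\in\{1,3\}$ when $|v|$ is odd.

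$(a)$ We use two facts from Parthasarathy (1961): among stationary laws on a full shift, the $p_v$ are dense, and the ergodic laws form a $G_\delta$ set. Let $O$ be an open neighborhood of $p^\circ$. We may assume that the estimator is consistent at every $p_v\in O$ with $|v|$ odd, since otherwise we are done.

Given $\mu\in\mathcal S\cap O$, choose words $v_k$ with $p_{v_k}\to\mu$. By repeating each word many times and adding a letter if necessary, we can make $|v_k|$ odd and $|v_k|\to\infty$. Then also $p_{\bar v_k}\to\mu$ and $p_{v_k\bar v_k}\to\mu$. The last sources are ergodic and lie in $\mathcal S$. So the ergodic sources form a dense $G_\delta$ subset of $\mathcal S\cap O$. Next, let
\[
O_m:=\big\{\mu'\in\mathcal S\cap O:\ \mu'\big(|\hat R_n-2|>\tfrac12\big)>\tfrac12\ \text{ for some }n\ge m\big\}.
\]
This set is open in $\mathcal S\cap O$, because each event involves finitely many tokens. For large $k$ it contains $(p_{v_k}+p_{\bar v_k})/2$, by consistency at the two components. Hence it is dense. By Baire's theorem some ergodic source lies in every $O_m$. Its risk is $2$, and the estimator is inconsistent there.

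$(b)$ Under $p^\circ$, $S_t$ is a simple random walk and $|S_t|\to\infty$ in probability. For the first and third models it follows that $\E|y_t-(2\cdot\mathbf 1\{S_t>0\}-1)|\to0$. So $\Rh_n=1+\frac2n\#\{t\le n:S_t>0\}+o_p(1)$. The fraction of positive partial sums converges in law to the arcsine distribution (Erd\H{o}s and Kac, 1947).
\end{proof}

% =====================================================================
\section{Proofs for Section~\ref{sec-models}}

In this appendix $C<\infty$ and $\gamma<1$ depend only on the architecture and $W$, and may increase from line to line. We write $|\cdot|$ also for the norm of $\ell^1$.

\subsection{The State of a Global Head}\label{app-state}

The exponential in the softmax lets us summarize a context by a rapidly decaying list of moments. Suppose that a head's queries, keys, and values have norm at most $M\ge1$, and that keys have dimension $d$. In multi-index notation, put
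\[
\kappa(k,v):=\Big(\frac{M^{|\alpha|}k^\alpha}{\alpha!}\,(1,v)\Big)_{\alpha\in\mathbb N_0^d}\in\ell^1,\qquad |k|,|v|\le M.
\]
Let $\Theta$ be the closed convex hull of these points.

Each real coordinate of $\kappa$ with index $\alpha$ has supremum and Lipschitz constant at most $C^{|\alpha|+1}/\alpha!$. Since $\sum_{|\alpha|=j}1/\alpha!=d^j/j!$, these bounds are summable, and those with $|\alpha|>j$ sum to $O(2^{-j})$. There are $O(j^d)$ remaining coordinates. Rounding each to accuracy $2^{-j}j^{-d}$ covers $\Theta$ by $\exp(O(j^{d+1}))$ sets of diameter $O(2^{-j})$. So $\Theta$ is small.

For $|u|\le M$, consider $\sum_\alpha(u/M)^\alpha\theta_\alpha$. It is linear and $1$-Lipschitz in $\theta$, and it equals $e^{\langle u,k\rangle}(1,v)$ at $\theta=\kappa(k,v)$. Passing to the closed convex hull, we see that it is bounded and Lipschitz in $u$, uniformly over $\theta\in\Theta$, and that its first entry is at least $e^{-M^2}$. Let $\Read(\theta,u)$ be the vector of its other entries divided by the first. Then $\Read$ is bounded and Lipschitz in $(\theta,u)$.

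For head $l$ and any $z=(z_1,\ldots,z_D)\in G$, define
\begin{equation}\label{eq-state}
\theta^l_t:=\frac1t\sum_{s=1}^t\kappa\big(z_lU_l^sK(h_s),V(h_s)\big).
\end{equation}
Because $z_l$ is orthogonal, the head's output is exactly $\big(h_t,\Read(\theta^l_t,z_lU_l^tQ(h_t))\big)$.

\subsection{The Cascade}

\begin{proof}[Proof of Lemma~\ref{lem-cascade}]
The states~\eqref{eq-state} move so slowly that a fading layer can treat them as constant. To use this, we go up the stack. At a given depth, let $\theta_t$ list $w$ and the states of the heads already passed. We claim that the representations at that depth satisfy
\begin{equation}\label{eq-frozen}
|h_t-H(\theta_t,\tau^t\omega)|\le C/t
\end{equation}
for some \emph{regular} $H$. By this we mean that $H$ is bounded, continuous, and Lipschitz in $\theta$ uniformly in $\omega$, and that it changes by at most $C\gamma^k$ when $x$ is changed outside $[-k,0]$. At each step we work on a ball containing both the actual representations and the range of $H$.

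\emph{Input.} Let $H$ consist of $w$ and the one-hot vector of $x_{-1}$. The error vanishes for $t\ge2$.

\emph{A fading layer.} Put $H'(\theta,\omega):=\Phi\big(H(\theta,\omega),H(\theta,\tau^{-1}\omega),\ldots\big)$. By~\eqref{eq-fading}, it is bounded, continuous, and Lipschitz in $\theta$. Changing $x$ outside $[-k,0]$ changes it by at most $C\sum_{j\le k}\gamma^j\gamma^{k-j}+C\gamma^k$, so it is regular with a larger $\gamma$. The states are running means of bounded terms, so $d(\theta_t,\theta_{t-j})\le Cj/t$. Hence
\[
|h'_t-H'(\theta_t,\tau^t\omega)|\le C\sum_{j<t}\gamma^j\Big(\frac1{t-j}+\frac jt\Big)+C\gamma^{t-1}\le\frac Ct,
\]
where we used $1/(t-j)\le(j+1)/t$.

\emph{Head $l$.} Take $\Theta_l$ from Appendix~\ref{app-state}, with $M$ bounding $Q,K,V$ on the ball. Writing $H$ for $H(\theta,(x,z))$, put
\[
g^l:=\kappa\big(z_lK(H),V(H)\big),\qquad H':=\big(H,\Read(\theta^l,z_lQ(H))\big).
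\]
The bounds on the coordinates of $\kappa$ give $(b)$. Together with~\eqref{eq-state} and~\eqref{eq-frozen}, they give~\eqref{eq-cascade}. Since $\Read$ is Lipschitz, $H'$ is regular and satisfies~\eqref{eq-frozen}.

\emph{Output.} Let $g^{D+1}$ be minus the logarithm of the probability that $\mathrm{softmax}(H)$ gives to $x_0$. This loss is bounded and Lipschitz on bounded sets of logits. So~\eqref{eq-frozen} gives both claims for $l=D+1$, with $\Theta_{D+1}$ a sufficiently long compact interval.
\end{proof}

\subsection{Convergence}\label{app-convergence}

For a Borel probability measure $\nu$ on $\Omega$, define recursively
\[
\Lambda^0(\nu,w):=w,\qquad \Lambda^l(\nu,w):=\int g^l\big(\Lambda^{<l}(\nu,w),\omega\big)\,d\nu(\omega)\in\Theta_l,
\]
and put $\Lambda:=\Lambda^{D+1}$. For each coordinate $i$, the family $\{g^l_i(\theta,\cdot)\}_\theta$ is compact in $C(\Omega)$. Since $\sum_ic_i<\infty$, weak convergence $\nu_n\to\nu$ implies
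\begin{equation}\label{eq-weak}
\sup_\theta\Big|\int g^l(\theta,\cdot)\,d(\nu_n-\nu)\Big|\to0.
\end{equation}
By induction on $l$, then, $\Lambda$ is weakly continuous in $\nu$. The same induction shows that it is Lipschitz in $w$, and Lipschitz in $\nu$ for total variation.

\begin{proof}[Proof of Theorem~\ref{thm-ergodic}]
Apply Birkhoff's theorem to a countable dense subset of $C(\Omega)$. For $(p\otimes\pi)$-almost every $\omega$, the measures $\nu_t:=\frac1t\sum_{s\le t}\delta_{\tau^s\omega}$ converge weakly to some $\nu=\nu(\omega)$, and $\nu(\tau\omega)=\nu(\omega)$. By~\eqref{eq-cascade},
\[
|\theta^l_t-\Lambda^l(\nu,w)|\le\frac Ct\sum_{s\le t}\Big(d\big(\theta^{<l}_s,\Lambda^{<l}(\nu,w)\big)+\frac1s\Big)+\sup_\theta\Big|\int g^l(\theta,\cdot)\,d(\nu_t-\nu)\Big|.
\]
By~\eqref{eq-weak} and induction on $l$, this tends to $0$ uniformly in $w$.

So for almost every $(x,z)$, the function $w\mapsto\Rh_n(x;q_w)$ converges in $C(W)$ to $\Lambda(\nu(x,z),\cdot)$. The holdout estimate does not involve $z$, so the limit is a measurable function $L(x)$ of $x$ alone. Invariance of $\nu$ gives $L(\sigma x)=L(x)$ almost surely. Since $p$ is ergodic and $C(W)$ is separable, $L$ is almost surely constant. Bounded convergence identifies this constant with $w\mapsto R(p,q_w)$.
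\end{proof}

The rotation by $U$ is ergodic on $(G,\pi)$, and the product of a mixing system with an ergodic one is ergodic. So we also obtain
\begin{equation}\label{eq-mixing}
R(p,q_w)=\Lambda(p\otimes\pi,w)\qquad\text{for mixing }p.
\end{equation}

\subsection{Variance}

\begin{proof}[Proof of Proposition~\ref{prop-variance}]
We compare the cascade with a deterministic one. Assume that $B:=1+\sum_k\alpha_p(k)$ is finite, and fix $z$ at the identity. Put $\bar\theta^0_t:=w$ and $\bar\theta^l_t:=\frac1t\sum_{s\le t}\E\,g^l(\bar\theta^{<l}_s,\tau^s\omega)$.

By Lemma~\ref{lem-cascade}$(b)$, the variable $Y_s:=g^l_i(\bar\theta^{<l}_s,\tau^s\omega)$ depends only on tokens up to $s$, and is within $c_i\gamma^k$ of a function of the tokens in $[s-k,s]$. Variables bounded by $1$ and separated by a gap $k$ have covariance at most $4\alpha_p(k)$ in absolute value (Ibragimov, 1962). Therefore, for $j\ge1$,
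\[
|\mathrm{Cov}(Y_s,Y_{s+j})|\le Cc_i^2\big(\alpha_p(\lceil j/2\rceil)+\gamma^{\lfloor j/2\rfloor}\big).
\]
So $\frac1t\sum_{s\le t}Y_s$ has standard deviation at most $Cc_i\sqrt{B/t}$. Summing over $i$ and using~\eqref{eq-cascade},
\[
\|\theta^l_t-\bar\theta^l_t\|_{L^2}\le C\sqrt{B/t}+\frac Ct\sum_{s\le t}\Big(\|d(\theta^{<l}_s,\bar\theta^{<l}_s)\|_{L^2}+\frac1s\Big).
\]
Since $\frac1t\sum_{s\le t}s^{-1/2}\le2t^{-1/2}$, induction bounds the left side by $C\sqrt{B/t}$ for every $l$. Take $l=D+1$. The variance is at most the mean squared distance to any constant.
\end{proof}

\subsection{Routing}

\begin{proof}[Proof of Theorem~\ref{thm-routing}]
Continuity is now lost, so we carry a weaker property up the stack. Call a uniformly bounded sequence of representations \emph{settled} if there is a bounded Borel function $H$ on $\Omega$ such that, $(p\otimes\pi)$-almost surely,
\[
\frac1n\sum_{t\le n}|h_t-H(\tau^t\omega)|\to0.
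\]
The input is settled. A fading layer preserves this property, by~\eqref{eq-fading}, with $H'(\omega):=\Phi(H(\omega),H(\tau^{-1}\omega),\ldots)$. For a global head, apply Birkhoff's theorem to each coordinate of $\kappa(z_lK(H),V(H))$. The coordinate bounds are summable and $\kappa$ is Lipschitz, so the state~\eqref{eq-state} converges almost surely in $\ell^1$ to a $\tau$-invariant limit $\theta_\infty(\omega)$. The output is then settled, with $H':=(H,\Read(\theta_\infty,z_lQ(H)))$.

Now let a routed layer $F$ have settled input. The function $H$ does not depend on the biases of this layer or of later ones. Each variable $r_i(H)-r_j(H)$, $i\ne j$, has at most countably many atoms. So for almost every bias vector of this layer, $H$ almost surely avoids the closed set $T$ on which two scores tie. Let $T_\delta$ be the open $\delta$-neighborhood of $T$. On any closed ball, $F$ is bounded, and it is uniformly continuous outside $T_\delta$. Since the input is settled,
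\[
\limsup_n\frac1n\sum_{t\le n}|F(h_t)-F(H(\tau^t\omega))|\le C'\lim_n\frac1n\sum_{t\le n}\mathbf 1\{H(\tau^t\omega)\in T_{2\delta}\},
\]
with $C'$ independent of $\delta$. By Birkhoff's theorem, the limit on the right is the conditional probability of $\{H\in T_{2\delta}\}$ given the invariant sets. It tends to $0$ almost surely along $\delta=1/k$. So the output is settled, with $H':=F\circ H$.

If the logits are settled, Birkhoff's theorem makes the holdout estimate converge to a $\tau$-invariant limit. As in the proof of Theorem~\ref{thm-ergodic}, that limit is constant and equals the risk. Finally, $\Rh_n$ is jointly Borel in the stream and the biases, so the set of biases for which it converges almost surely to a constant is Borel. Fubini's theorem, applied to the routed layers in order, shows that this set has full measure.
\end{proof}

% =====================================================================
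\section{Proofs for Section~\ref{sec-standard}}

\subsection{Preliminaries}

In a normed space, $[\cdot]_r$ is a seminorm and is countably subadditive. It decreases as $r$ grows, and it is subadditive over time intervals that share endpoints. If the times are partitioned into intervals $I_j$, then
\begin{equation}\label{eq-glue}
[u]_r\le2\Big(\sum_j\big([u|_{I_j}]_r+\sup_{I_j}|u|\big)^r\Big)^{1/r}.
\end{equation}
Indeed, an increment between different intervals is at most the sum of two suprema, and each interval takes part in at most two such increments.

Write $A_tf(\omega):=\frac1t\sum_{s=1}^tf(\tau^s\omega)$ and $Af:=(A_tf)_{t\ge1}$. We use two classical results, with absolute constants.
\begin{itemize}\setlength{\itemsep}{0pt}
\item \emph{The jump inequality} (Jones et al., 1998). In every probability-preserving system, $\E N_\lambda(Af)\le C\lambda^{-2}\|f\|_{L^2}^2$ for all $\lambda>0$.
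\item \emph{The John--Nirenberg inequality} (John and Nirenberg, 1961), in dyadic form. Let $T$ be a power of $2$ and $F$ a function on $\{1,\ldots,T\}$. Suppose that on every subinterval, the mean distance of $F$ from some constant is at most $B$. Then, under the uniform measure, $\|F-\E F\|_{L^m}\le CmB$ for all $m\ge1$.
\end{itemize}

The following consequence uses a standard mean-oscillation argument; compare Jones et al.\ (1998) and Hong and Liu (2021). We give it to record the dependence on $m$ and $r$.

\begin{applemma}\label{lem-moments}
If $|f|\le1$, $2<r\le3$, and $m\ge1$, then $\big\|[Af]_r\big\|_{L^m}\le Cm/(r-2)$.
\end{applemma}

\begin{proof}
Sorting increments by size gives $[Af]_r^r\le\sum_{k\ge0}2^{(1-k)r}N_{2^{-k}}(Af)$. By the jump inequality, $\E[Af]_r^r\le C/(r-2)$, and hence
\begin{equation}\label{eq-first}
\E[Af]_r\le C/(r-2).
\end{equation}

Fix numbers $|a_s|\le1$ and a power of two $T$. Let $A_n(i):=\frac1n\sum_{s=1}^na_{i+s}$, and let $F(i)$ be the $r$-variation of $A_n(i)$ over $1\le n\le T$. Take an interval $I\subseteq\{1,\ldots,T\}$ with $L$ elements. Let $F^-(i)$ and $F^+(i)$ be the variations over $n\le L$ and over $L\le n\le T$, so that $F^+\le F\le F^++F^-$.

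Applying~\eqref{eq-first} to the cyclic shift on $2L$ consecutive entries shows that the mean of $F^-$ on $I$ is at most $C/(r-2)$. For $i,i'\in I$, the difference $\Delta_n:=A_n(i)-A_n(i')$ satisfies $|\Delta_n|\le2L/n$ and $|\Delta_{n+1}-\Delta_n|\le4/n$. On $[2^kL,2^{k+1}L]$ it thus has total variation at most $4$ and oscillation at most $4\cdot2^{-k}$, and so $2$-variation at most $4\cdot2^{-k/2}$. Summing over $k\ge0$ gives $|F^+(i)-F^+(i')|\le C$.

So on every $I$, the mean distance of $F$ from a constant is at most $C/(r-2)$. The case $L=T$ also bounds the mean of $F$. The John--Nirenberg inequality gives $\frac1T\sum_{i\le T}F(i)^m\le(Cm/(r-2))^m$. Now put $a_s:=f(\tau^s\omega)$ and take expectations. All the $F(i)$ have the same law, and letting $T\to\infty$ finishes the proof.
\end{proof}

\subsection{The Steering Lemma}

\begin{proof}[Proof of Lemma~\ref{lem-steer}]
We first treat averages in which one parameter is applied to the entire past. Then we show that these are close to the averages we want. Write $g_\theta:=g(\theta,\cdot)$, and assume that $v:=[\theta]_\rho$ is finite.

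\emph{The random variable.} Fix $2^{-k}$-nets $\Gamma_k$ of $\Theta$ with $\log|\Gamma_k|\le Ck^C$. Put $\mathcal G_k:=\{g_u:u\in\Gamma_k\}$ for $k\ge1$, and $\mathcal G_0:=\{0\}$. Let $\mathcal F_k$ consist of the differences $f-f'$, with $f\in\mathcal G_k$ and $f'\in\mathcal G_{k-1}$, whose supremum norm is at most $6\cdot2^{-k}$. Define
\[
Z_k:=2^k\max_{f\in\mathcal F_k}[Af]_r,\qquad Z':=\sum_{k\ge1}2^{-k\eta/3}(1+Z_k).
\]
Apply Lemma~\ref{lem-moments} with the exponent $m':=m+\log|\mathcal F_k|$. The maximum costs a factor $|\mathcal F_k|^{1/m'}\le e$, so $\|Z_k\|_{L^m}\le Cmk^C/\eta$. Hence $\|Z'\|_{L^m}\le Cm\eta^{-C}$. Note that $Z'$ does not depend on the sequence $\theta$.

\emph{One parameter for the entire past.} Fix $k\ge1$. Starting at time $1$, begin a new interval whenever $\theta_t$ is more than $2^{-k}$ from its value at the start of the current interval. This makes at most $(2^kv)^\rho$ cuts. On each interval let $f^k_t:=g_u$, where $u\in\Gamma_k$ is nearest to the starting value. Put $f^0_t:=0$. Then $\|f^k_t-g_{\theta_t}\|_\infty\le2^{1-k}$ for all $k\ge0$. Therefore $f^k_t-f^{k-1}_t\in\mathcal F_k$, and
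\[
A_tg_{\theta_t}=\sum_{k\ge1}A_t(f^k_t-f^{k-1}_t).
\]
The function $f^k_t-f^{k-1}_t$ is constant in $t$ on each of at most $1+2(2^kv)^\rho$ intervals. On each, the $k$th term has $r$-variation at most $2^{-k}Z_k$ and supremum at most $6\cdot2^{-k}$. By~\eqref{eq-glue}, its whole $r$-variation is at most $C\,2^{-k(1-\rho/r)}(1+Z_k)(1+v)$. Since $1-\rho/r\ge\eta/3$, summing gives
\begin{equation}\label{eq-diagonal}
\big[(A_tg_{\theta_t})_t\big]_r\le CZ'(1+v).
\end{equation}

\emph{The actual averages.} Let $I_j:=[2^j,2^{j+1})$ for $j\ge0$, and let $\bar\theta_t:=\theta_{2^j}$ on $I_j$. Then $[\bar\theta]_\rho\le v$, so~\eqref{eq-diagonal} holds for $\bar\theta$ as well. It remains to bound the variation of
\[
E_t:=\frac1t\sum_{s\le t}\big(g(\theta_s,\tau^s\omega)-g(\bar\theta_t,\tau^s\omega)\big).
\]
Let $o_j$ be the diameter of $\{\theta_s:2^j\le s\le2^{j+1}\}$, and let $b_j:=\sum_{i\le j}2^{i-j}o_i$. Then $\|o\|_{\ell^r}\le\|o\|_{\ell^\rho}\le v$, so $\|b\|_{\ell^r}\le2v$. For $t\in I_j$, grouping the times $s$ by their intervals gives
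\[
|E_t|\le\sum_{i\le j}2^{i-j}(o_i+\cdots+o_j)\le2b_j.
\]
If $t$ and $t+1$ both lie in $I_j$, then $|E_{t+1}-E_t|\le(o_j+|E_t|)/(t+1)$. So the total variation of $E$ on $I_j$ is at most $3b_j$. By~\eqref{eq-glue}, $[E]_r\le10\|b\|_{\ell^r}\le20v$. The lemma follows with $Z:=CZ'+20$.
\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
We divide a small allowance in the exponent equally among the levels. Work on $(\Omega,p\otimes\pi)$, fix $\eta\in(0,1]$, and put $r_l:=2+(l+1)\eta/(D+2)$ for $0\le l\le D+1$.

The running mean of the errors in~\eqref{eq-cascade} has increments $O(t^{-2}\log(2t))$, so its total variation is at most $C$. Apply Lemma~\ref{lem-steer} to each function $g^l_i/c_i$, with $\rho=r_{l-1}$ and $r=r_l$, and call the resulting variable $Z_{l,i}$. The variation of a sequence in $\ell^1$ is at most the sum of the variations of its coordinates, so
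\[
[\theta^l]_{r_l}\le C+\sum_ic_iZ_{l,i}\,\big(1+[\theta^{<l}]_{r_{l-1}}\big).
\]
Put $Y_l:=1+C+\sum_ic_iZ_{l,i}$. Then
\[
1+[\theta^{<l+1}]_{r_l}\le Y_l\big(1+[\theta^{<l}]_{r_{l-1}}\big).
\]
The sequence $\theta^0$ is constant, and no $Y_l$ depends on $w$. Hence
\[
\sup_{w\in W}\big[\Rh(x;q_w)\big]_{2+\eta}\le Y:=Y_1\cdots Y_{D+1}.
\]
By H\"older's inequality, $\|Y\|_{L^m}\le C(m/\eta)^C$ for all $m\ge1$, with $C$ independent of $p$.

Choose $\eta:=1/\log(3/\epsilon)$. Then $N^*_\epsilon\le(Y/\epsilon)^{2+\eta}\le e\,\epsilon^{-2}Y^3$. (The supremum $N^*_\epsilon$ is measurable, because $N_\epsilon$ is lower semicontinuous in $w$.) Taking $m=3$ gives the bound in expectation. Taking $m=\log(3/\delta)$ gives the other bound, since $Y>e\|Y\|_{L^m}$ has probability at most $e^{-m}$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
We build the walk, then a source that stores it, and then the time scales on which an estimator discovers it.

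Write $q=q_w$, and let $p_0,p_1$ be mixing sources with different risks. For $a\in[0,1]$, put $f(a):=\Lambda\big(((1-a)p_0+ap_1)\otimes\pi,w\big)$. By Appendix~\ref{app-convergence}, $f$ is Lipschitz, with constant $L$ say, and $\Delta:=|f(1)-f(0)|>0$. Let $\epsilon$ be small in terms of $\Delta$ and $L$.

\emph{The walk.} Choose an even $m$ between $\Delta/(16\epsilon)$ and $\Delta/(8\epsilon)$. Call an edge $\{i,i+1\}$ of $\{0,\ldots,m\}$ \emph{steep} if $f(i/m)$ and $f((i+1)/m)$ differ by at least $\Delta/(2m)$, which is at least $4\epsilon$. The other edges account for at most $\Delta/2$ of the change in $f$, so at least $\Delta m/(2L)$ edges are steep.

A simple random walk started at $m/2$ and absorbed at $0$ and $m$ visits an interior site $i$ an expected $\min\{i,m-i\}$ times. It therefore crosses $\{i,i+1\}$ at least $\frac12\min\{i,m-i\}$ times in expectation. Each value of this minimum occurs at most twice, so the expected number of steep crossings is at least $2c_1m^2$, with $c_1>0$ depending only on $\Delta/L$. Choose $J$ so that the first $J$ steps contribute at least $c_1m^2$.

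For a sign sequence $v\in\{\pm1\}^k$, $0\le k\le J$, let $a(v)$ be the position of the absorbed walk after these steps, divided by $m$. It is the average of $a$ over the extensions of $v$ to length $J$.

\emph{The source.} Take independent streams $X^0\sim p_0$ and $X^1\sim p_1$. Independently of these, take independent stationary Markov chains $\zeta^1,\ldots,\zeta^{J+1}$. The first $J$ are uniform on $\{\pm1\}$, and the last is uniform on $\{1/m,2/m,\ldots,1\}$. At each time, chain $k$ is redrawn uniformly with probability $\delta_k>0$, and otherwise stays put. We will have $\delta_k\le\delta_{k+1}/2$. Define
\[
X_t:=\begin{cases}X^1_t&\text{if }\zeta^{J+1}_t\le a(\zeta^1_t,\ldots,\zeta^J_t),\\ X^0_t&\text{otherwise.}\end{cases}
\]
For $v\in\{\pm1\}^k$, let $p^v$ be the law of $X$ when the first $k$ chains are frozen at $v$. It depends only on $\delta_{k+1},\ldots,\delta_{J+1}$. It is a factor of a product of mixing systems, so it is mixing.

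\emph{The time scales.} In a window of $\ell$ tokens, some chain is redrawn with probability at most $2\ell\delta_{J+1}$. So on such a window, $p^v$ is within that total variation distance of $(1-a(v))p_0+a(v)p_1$. By~\eqref{eq-mixing} and the weak continuity of $\Lambda$, we can fix $\delta_{J+1}$ so small that
\[
|R(p^v,q)-f(a(v))|<\epsilon/2\qquad\text{for all }v,
\]
however the other rates are chosen. Let $\iota:=1/(2(J+1)^2)$ and $n_{J+1}:=0$. Proceed through $k=J,J-1,\ldots,0$. The sources $p^v$ with $|v|=k$ are by now determined. By consistency, choose $n_k>n_{k+1}$ such that, for all of them,
\[
p^v\big(|\hat R_{n_k}-R(p^v,q)|\ge\epsilon/2\big)\le\iota.
\]
Then, if $k\ge1$, put $\delta_k:=\min\{\delta_{k+1}/2,\ \iota/(2n_k)\}$.

\emph{Conclusion.} Let $p$ be the source with no chain frozen, and let $v_k:=(\zeta^1_1,\ldots,\zeta^k_1)$. Freezing the first $k$ chains at $v_k$ changes the first $n_k$ tokens with probability at most $n_k\sum_{i\le k}\delta_i\le\iota$. Given $v_k$, the frozen stream has law $p^{v_k}$. So, except with probability $2\iota(J+1)=1/(J+1)$,
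\[
|\hat R_{n_k}-f(a(v_k))|<\epsilon\qquad\text{for all }0\le k\le J.
\]
On this event, a steep crossing at step $k$ gives $|\hat R_{n_{k-1}}-\hat R_{n_k}|>2\epsilon$. The signs in $v_J$ are independent and uniform, and there are at most $J$ crossings. Therefore
\[
\E_pN_\epsilon(\hat R)\ge c_1m^2-\frac J{J+1}\ge c\,\epsilon^{-2}.\qedhere
\]
\end{proof}

\end{document}
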